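# Adaptive tail index estimation: unknown dependence and non-asymptotic guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lederer, Sabourin and Taheri (2025) proved an oracle inequality for a data-driven Hill estimator whose only assumption on the tail is regular variation. Their rule needs an explicit variance term, which they obtain from independent, identically distributed observations. We remove these requirements. Our rule estimates the clustering of extremes from the ranks and satisfies an explicit oracle inequality for $\beta$-mixing data, stationary or not. In the original setting, the same construction lowers the leading constant from 6 to 3, or to 4 for a selected Hill estimator. Under a second order bound with exponent $r=|\rho|$ and dependence of range $m$, we obtain the optimal adaptive rate $(m\log\log n/n)^{r/(1+2r)}$. When $m$ is unknown too, we characterize the simultaneously attainable rates up to iterated logarithms. In particular, the optimal rate remains attainable over $r\in[r_1,r_2]$ if and only if $1/r_1-1/r_2\le1$.

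## 1 Introduction

Extreme value theory draws conclusions about a tail from a few large observations. In finance and in environmental series, these observations often arrive in clusters. The information they carry is then unknown, and so is the best number of them to retain.

Let $X_{(1)}\ge\dots\ge X_{(n)}$ be the order statistics of positive observations whose survival function is regularly varying with tail index $\gamma>0$:
$$\bar F(tx)/\bar F(t)\to x^{-1/\gamma}\quad\text{as }t\to\infty,\qquad x>0.\tag{1.1}$$
We study the choice of $k$ in the estimator of Hill (1975),
$$\hat\gamma(k)=\frac1k\sum_{i=1}^k\log\big(X_{(i)}/X_{(k+1)}\big).$$

For independent data, Drees and Kaufmann (1998) proposed a rule related to the method of Lepski (1990). Carpentier and Kim (2015) and Boucheron and Thomas (2015) proved finite-sample bounds with the optimal adaptive rate $(\log\log n/n)^{r/(1+2r)}$, under second order Pareto and von Mises conditions respectively. Lederer, Sabourin and Taheri (2025), hereafter LST, assume only (1.1). Their Theorem 1 and Corollary 1 bound the error by
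$$6\gamma V^*/(1-6V^*),\tag{1.2}$$
where $V^*<1/6$ is an explicit deviation term evaluated at an oracle $k^*$.

For dependent data the theory is mostly asymptotic (Hsing, 1991; Drees, 2003; Chavez-Demoulin and Guillou, 2017). Bertail, Clémençon and Fernández (2024) give finite-sample bounds at a prescribed threshold for the regeneration times of a Markov chain. We know of no finite-sample oracle inequality for the choice of $k$ when extremes cluster.

Our main result, Theorem 2, provides one. Up to explicit numerical constants, the relative error of our adaptive Hill estimator is at most
$$\min_k\Big\{\text{bias}(k)+\sqrt{\frac{\kappa\log\log n}{k}}+\frac{m\log\log n}{k}\Big\}.$$
Here $m$ is a block length and $\kappa\in[1,m]$ is a mean cluster size. The rule knows neither the bias nor $\kappa$, and independent data correspond to $m=\kappa=1$. Theorem 3 dispenses with the block length when a crude bound on the bias is available. Theorem 4 determines what can be achieved when the dependence range and the second order exponent are both unknown.

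Section 2 presents a validation rule that accepts random deviation terms. Section 3 constructs such terms and proves the main result. Section 4 gives rates and lower bounds under second order conditions. Longer proofs are in the Appendix.

## 2 Adaptive validation with random deviation terms

### 2.1 Validation by projections

Suppose that we observe estimates $g_1,\dots,g_J\ge0$ of $\gamma$ and deviation terms $V_1,\dots,V_J\ge0$. The $V_j$ may be random and need not be monotone. Set
$$I_j=\Big[\frac{g_j}{1+V_j},\ \frac{1-V_j}{1-2V_j}\,g_j\Big]\quad\text{if }V_j\le\tfrac13,\qquad I_j=[0,\infty)\quad\text{otherwise}.$$
Starting from $x_{J+1}=0$, let $x_j$ be the point of $I_j$ nearest to $x_{j+1}$. The *projection estimate* is $\tilde\gamma=x_1$. Let $\hat\jmath$ minimize $|g_j-\tilde\gamma|$. This is a variant of the intersection of confidence intervals of Goldenshluger and Nemirovski (1997).

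### 2.2 Guarantees

**Lemma 1.** For each $j$, either $\tilde\gamma\in I_j$ or $|\tilde\gamma-\gamma|\le D:=\max_{i\le j}\operatorname{dist}(\gamma,I_i)$.

*Proof.* Let $l_i\le u_i$ be the endpoints of $I_i$, and suppose that $x_1<l_j$. Then $x_1<\gamma+D$. Since $x_i\ge\min(x_{i+1},u_i)$ and $x_j\ge l_j>x_1$, we also have $x_1\ge\min_{i<j}u_i\ge\gamma-D$. The case $x_1>u_j$ is symmetric. ∎

**Theorem 1 (Error bounds for the projection estimate).** Let $j$ and $B\ge0$ be such that $|g_i/\gamma-1|\le V_i+B$ for all $i\le j$.

(a) If $V_j\le1/6$, then $|\tilde\gamma/\gamma-1|\le3V_j+2B$.

(b) If $B\le V_j\le1/3$ and $V_j=\min_{i\le j}V_i$, then
$$|\tilde\gamma-\gamma|\le\frac{3\gamma V_j}{1-2V_j},\qquad|g_{\hat\jmath}-\gamma|\le\frac{4\gamma V_j}{1-2V_j}.$$

*Proof.* By scaling, take $\gamma=1$. For $i\le j$ with $V_i\le1/3$, put $c_i=(1-V_i)/(1-2V_i)$, so that $1/(1-V_i)\le c_i\le2$. Then
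$$l_i\le1+B,\qquad u_i\ge c_i(1-V_i-B)\ge1-2B.$$
Moreover $I_j\subset[1-2V_j-B,\ c_j(1+V_j+B)]$. For $V_j\le1/6$ the right endpoint is at most $1+3V_j+2B$, and Lemma 1 gives (a).

For (b), write $V=V_j$. The inequality $c_i(1-V_i-B)\ge1-B$ holds at $B=0$ and at $B=V_i$, hence in between. Thus $D\le B\le V$. If $\tilde\gamma\notin I_j$, then $|\tilde\gamma-1|\le V$ and $|g_j-\tilde\gamma|\le3V$. If $\tilde\gamma\in I_j$, then
$$|\tilde\gamma-1|\le\frac{3V-2V^2}{1-2V},\qquad|g_j-\tilde\gamma|\le\frac{g_jV}{1-2V}\le\frac{V+2V^2}{1-2V}.$$
In both cases, conclude with $|g_{\hat\jmath}-1|\le|g_j-\tilde\gamma|+|\tilde\gamma-1|$. ∎

**Remark 1 (Comparison with LST).** LST work on an event where $|\hat\gamma(k)-\gamma|\le\gamma V(k)+B(k)$ throughout a grid, with $V$ non-increasing and $B$ non-decreasing. Their oracle $k^*$ is the last grid point with $B(k)\le\gamma V(k)$. On the same event, part (b) replaces (1.2) by $3\gamma V^*/(1-2V^*)$ for $\tilde\gamma$, and by $4\gamma V^*/(1-2V^*)$ for the selected Hill estimator.

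No rule can improve the constant 3 from these inequalities alone. Take $(g_1,V_1)=(1,V)$ and $(g_2,V_2)=(1/(1-V),0)$. The case $\gamma=g_2$, $j=2$, $B=0$ forces the output $g_2$. In the case $\gamma=1/(1+2V)$, $j=1$, $B=V$, this output has relative error $3V/(1-V)$.

## 3 Bias-variance decomposition under dependence

In this section $(X_1,\dots,X_n)$ is any vector of positive random variables, $n\ge2$, and $F$ is the average of their distribution functions. Real-valued data can be replaced by $\max(X_i,1)$.

### 3.1 Quantile representation

Let $Q(t)=F^\leftarrow(1-1/t)$. We measure the bias by the non-increasing function
$$\omega(t)=\sup_{t\le x\le y}\frac{\big|\gamma^{-1}\log\{Q(y)/Q(x)\}-\log(y/x)\big|}{\max\{1,\log(y/x)\}},\qquad t>1.$$
Under (1.1), Karamata's representation reads $\log Q(t)=\gamma\log t+a(t)+\int_{t_0}^tb(u)\,du/u$, with $a$ convergent and $b\to0$. Hence, for $t\ge t_0$,
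$$\gamma\,\omega(t)\le2\sup_{x\ge t}|a(x)-a(\infty)|+\sup_{x\ge t}|b(x)|\to0.$$
The right-hand side is the type of bias term used by LST.

Let $U_i=1-F(X_i)+W_i\{F(X_i)-F(X_i-)\}$, where the $W_i$ are independent uniform variables, independent of the data. The distributional transform (Rüschendorf, 2009), applied to an observation with uniformly drawn index, gives
$$X_i=Q(1/U_i)\ \text{ a.s.},\qquad\sum_{i=1}^n\mathbb P(U_i\le p)=np.$$
The $U_i$ appear only in the analysis.

Cut $\{1,\dots,n\}$ into consecutive blocks of length $m$, the last one possibly shorter. Let $N_b(p)$ count the indices $i$ in block $b$ with $U_i\le p$, and define
$$v(p)=\sum_b\mathbb E\,N_b(p)^2,\qquad\kappa_m(p)=\sup_{0<u\le p}\frac{v(u)}{nu}\in[1,m].$$
The ratio $v(u)/(nu)$ is the mean number of extremes in the block of a typical extreme.

Finally, let $\beta(m)$ be the $\beta$-mixing coefficient. It is the maximum over $a$ of the total variation distance between the joint law of $(X_i)_{i\le a}$ and $(X_i)_{i\ge a+m}$ and the product of their laws.

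### 3.2 Error decomposition

Fix $\delta\in(0,1)$ and put
$$L=\log\frac{20(\log_2n)^2}{\delta},\qquad\mathcal K=\{2^j:j\ge0,\ 2^j<n\},\qquad\mathcal K_m=\{k\in\mathcal K:200mL\le k\le n/8\}.$$
We validate a Pickands-type statistic, because its deviations depend only on counts of exceedances. Let $\Pi_k$ be the number of ordered pairs $(i,j)$ in a common block, including $i=j$, with $X_i,X_j\ge X_{(4k)}$. Define
$$g(k)=\log_2\frac{X_{(k)}}{X_{(2k)}},\qquad\hat V_m(k)=\frac{5\sqrt{\Pi_kL}+12mL}{k}.$$
The term $\hat V_m$ is an empirical Bernstein bound in the spirit of Maurer and Pontil (2009). We compare it with the deterministic quantities
$$V_m(k)=13\sqrt{\frac{\kappa_m(6k/n)L}{k}}+\frac{17mL}{k},\qquad R_m(k)=V_m(k)+\omega\Big(\frac n{6k}\Big).$$

**Proposition 1 (Bias-variance bounds).** On an event $\mathcal E_m$ of probability at least $1-\delta/\log_2n-n\beta(m)/m$, the following hold for all $k\in\mathcal K_m$.

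(a) $|g(k)/\gamma-1|\le\hat V_m(k)+1.6\,\omega(n/(6k))$.

(b) If $R_m(k)\le1/6$, then $\hat V_m(k)\le V_m(k)$ and $|\hat\gamma(k)/\gamma-1|\le3R_m(k)$.

The proof is in Appendix A.1.

### 3.3 The oracle inequality

Let $\tilde\gamma_m$ be the projection estimate built from the pairs $(g(k),\hat V_m(k))$, $k\in\mathcal K_m$, listed by increasing $k$. Let $\hat k_m$ minimize $|\hat\gamma(k)-\tilde\gamma_m|$ over $\mathcal K$. The only inputs are the data, $m$ and $\delta$.

**Theorem 2 (Main result: adaptive Hill estimation under dependence).** Suppose that $R_m^*:=\min_{k\in\mathcal K_m}R_m(k)\le1/6$. On $\mathcal E_m$, and hence with probability at least $1-\delta-n\beta(m)/m$,
$$|\tilde\gamma_m-\gamma|\le4\gamma R_m^*,\qquad|\hat\gamma(\hat k_m)-\gamma|\le11\gamma R_m^*.$$

*Proof.* Let $k$ attain $R_m^*$. By Proposition 1 and the monotonicity of $\omega$, Theorem 1(a) applies at $k$ with $B=1.6\,\omega(n/(6k))$. This gives the first bound. If $\hat k$ minimizes $|\hat\gamma(k)-T|$ over $\mathcal K$ for some statistic $T$, then
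$$|\hat\gamma(\hat k)-\gamma|\le2|T-\gamma|+\min_{k\in\mathcal K}|\hat\gamma(k)-\gamma|.\tag{3.1}$$
By Proposition 1(b), the last term is at most $3\gamma R_m^*$. ∎

**Remark 2 (Scope).** The theorem allows atoms, unequal marginals and any regularly varying tail. For independent data, take $m=1$. For a stationary sequence satisfying (1.1), the bound $\kappa_m\le m$ shows that $R_m^*\to0$ whenever $mL/n\to0$.

## 4 Rates and their optimality under second order conditions

### 4.1 Conditions and related results

**Condition 1 (Second order bound).** For some $C\ge1$ and $r>0$, $\omega(t)\le Ct^{-r}$ for all $t>1$.

For data bounded away from zero, this follows with $r=|\rho|$ from the von Mises condition of LST and of Boucheron and Thomas (2015). It also follows from the second order Pareto condition of Carpentier and Kim (2015), which gives $\log Q(t)=\gamma\log t+\text{const}+O(t^{-r})$.

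**Condition 2 (Variance of exceedance counts).** The $X_i$ are identically distributed, and there is $\sigma^2\ge1$ such that $\operatorname{Var}\big(\sum_{i\in I}\mathbf 1\{U_i\le p\}\big)\le\sigma^2|I|p$ for all intervals $I$ and all $p$.

Condition 2 implies $\kappa_m(p)\le\sigma^2+mp$ for every $m$. For identically distributed data with $\beta(m)=0$, it holds with $\sigma^2=2m-1$.

It also holds with bounded $\sigma^2$ for stationary, geometrically mixing sequences such that $\mathbb P(U_{i+h}\le p\mid U_i\le p)\le\chi_h+Dp$ with $\sum_h\chi_h<\infty$, an assumption of the kind used by Drees (2003). To see this, use the assumption for lags up to a multiple of $\log(1/p)$, and bound the remaining covariances by $\beta(h)$.

### 4.2 Adaptive error bounds

Write
$$A=C+304,\qquad\varepsilon=\Big(\frac{\sigma^2L}n\Big)^{\frac r{1+2r}},\qquad\eta_m(r)=\Big(\frac{mL}n\Big)^{\min\{\frac r{1+r},\frac12\}}.$$

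**Corollary 1 (Rate for a given block length).** Under Conditions 1 and 2, if $A(\varepsilon+\eta_m(r))\le1/12$, then $R_m^*\le A(\varepsilon+\eta_m(r))$.

*Proof.* Put $\eta=\eta_m(r)$ and $p=\max\{\sigma^2L/(n\varepsilon^2),\ mL/(n\eta)\}$. Then $p\le1$ and $p^r\le\max(\varepsilon,\eta)$. Let $k$ be the power of two in $(np/16,np/8]$. Since $\eta\le1/3200$, we have $k\in\mathcal K_m$. Finally, $\omega(n/(6k))\le Cp^r$ and
$$V_m(k)\le13\sqrt{\sigma^2L/k}+13\sqrt{6mL/n}+17mL/k\le52\varepsilon+32\eta+272\eta.\qquad∎$$

For example, take $m=\lceil(\log n)^2\rceil$. This single rule attains the rate $(\log\log n/n)^{r/(1+2r)}$ for every $r>0$ and every geometrically mixing sequence with bounded $\sigma^2$. That is the optimal adaptive rate for independent data, and it is faster than the rate $\sqrt{\log\log n}\;n^{-r/(1+2r)}$ stated by LST.

The block length can itself be chosen by validation, provided $C$ and a lower bound $r_1>0$ on $r$ are given. Let $\mathcal M$ be the set of $h\in\mathcal K$ with $4A\eta_h(r_1)\le1/6$. Let $\tilde\gamma$ be the projection estimate built from $(\tilde\gamma_h,4A\eta_h(r_1))$, $h\in\mathcal M$, listed by *decreasing* $h$. Let $\hat k$ minimize $|\hat\gamma(k)-\tilde\gamma|$ over $\mathcal K$.

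**Theorem 3 (Unknown mixing rate).** Assume Conditions 1 and 2 with $r\ge r_1$. Let $m$ be any positive integer with $n\beta(m)/m\le\delta$ and $A(\varepsilon+\eta_m(r_1))\le1/36$. With probability at least $1-3\delta$,
$$|\hat\gamma(\hat k)-\gamma|\le40A\gamma\,\big(\varepsilon+\eta_m(r_1)\big).$$

*Proof.* Let $h_0$ be the power of two in $[m,2m)$. Then $\eta_{h_0}(r_1)\le\sqrt2\,\eta_m(r_1)$, so $h_0\in\mathcal M$. The events $\mathcal E_h$, for $h\in\mathcal M$ with $h\ge h_0$, hold together with probability at least $1-\delta-2n\beta(m)/m$.

For these $h$, we have $A(\varepsilon+\eta_h(r))\le1/36+1/24<1/12$. Theorem 2 and Corollary 1 therefore give
$$|\tilde\gamma_h/\gamma-1|\le4A\eta_h(r_1)+4A\varepsilon.$$
Theorem 1(a) at $h_0$, with $B=4A\varepsilon$, yields $|\tilde\gamma/\gamma-1|\le17A(\varepsilon+\eta_m(r_1))$. Now apply (3.1), whose last term is at most $3\gamma R_{h_0}^*\le3\sqrt2A\gamma(\varepsilon+\eta_m(r_1))$. ∎

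### 4.3 Attainable rates

Fix $C\ge1$. Let $\mathcal P(r,m)$ be the set of laws of stationary vectors $(X_1,\dots,X_n)$ with $\beta(m)=0$ that satisfy Condition 1 for some $\gamma>0$. Thus $\mathcal P(r,1)$ is the independent class.

Let $\Theta\subset(0,\infty)\times\{1,\dots,n\}$. Say that a target error $\varphi:\Theta\to(0,\infty)$ satisfies $H(z)$ if, for all $(r,m),(r',m')\in\Theta$,
$$\varphi(r,m)\ge\Big(\frac{zm}n\Big)^{\frac r{1+2r}}\quad\text{and}\quad\max\{\varphi(r,m),\varphi(r',m')\}\ge\Big(\frac{zm'}n\Big)^{\frac r{1+r}}.$$
The first inequality reflects an effective sample size of $n/m$. The second links the bias of one class to the dependence of another.

**Theorem 4 (Characterization of attainable rates).**

(a) If $\varphi\le1/(48A)$ satisfies $H(L)$, there is a data-driven $\hat k$ such that
$$P\big(|\hat\gamma(\hat k)/\gamma-1|\le112A\,\varphi(r,m)\big)\ge1-\delta\quad\text{for all }(r,m)\in\Theta,\ P\in\mathcal P(r,m).$$

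(b) If some estimator $T$ satisfies $P(|T/\gamma-1|\le\varphi(r,m)/16)\ge2/3$ for all $(r,m)\in\Theta$ and $P\in\mathcal P(r,m)$, then $\varphi$ satisfies $H(1/8)$.

**Corollary 2 (Sharp threshold for joint adaptation).** Fix $0<r_1<r_2\le\infty$ and $\mu\in[1/2,1)$. Consider all finite $r\in[r_1,r_2]$ and all $m\le n^\mu$, and put
$$\psi(r,m)=(m\log\log n/n)^{r/(1+2r)}.$$
The following hold for large $n$.

(a) For each $m$, even if it is known, every estimator has relative error larger than $\psi(r,m)/16$ with probability at least $1/2$, for some $r$ and some law in $\mathcal P(r,m)$.

(b) If $m$ is known, the rule of Theorem 2 has relative error $O(\psi(r,m))$ with probability at least $1-3\delta$, uniformly over the classes. If $1/r_1-1/r_2\le1$, the rule of Theorem 3 achieves this without knowing $m$.

(c) If $1/r_1-1/r_2>1$, there is $c>0$ such that no single estimator has relative error at most $n^c\psi(r,m)$ with probability at least $2/3$ throughout all the classes.

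The proofs are in Appendices A.2–A.4. For instance, ignorance of $m$ costs only a constant over $r\ge1$, or over $1/2\le r\le1$. Over $1/2\le r\le2$ it costs a power of $n$.

**Remark 3 (Rare clusters act as contamination).** The obstruction is a cluster that affects the marginal law but is usually absent from the sample. Hiding mass in this way goes back to Bahadur and Savage (1956). An exponent of the form $r/(1+r)$, and a failure of two-way adaptation, were found by Liu and Gao (2019) for density estimation under arbitrary contamination. Here dependence also inflates the variance, which slows the benchmark rate and leaves a region where joint adaptation succeeds.

## 5 Discussion

An oracle inequality under regular variation alone requires neither independence nor a known variance term. Some prior input is nevertheless unavoidable: we use a block length in Theorem 2 and a crude bias bound in Theorem 3.

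Indeed, take $\nu=1$ in Lemma 2(ii) below, with $m/L\to\infty$. Any estimator obeying Theorem 2 for independent data, with block length one, is close to the index $1/2$ under $P_0$. It is therefore close to $1/2$ with probability at least $3/4-\delta$ under $P_1$, whose marginal is exactly Pareto with index 1.

The constants in Sections 3 and 4 are conservative, and we make no claim about performance in small samples. For data known to be independent and identically distributed, the version in Remark 1 has much smaller constants. For general targets $\varphi$, we have not closed the iterated-logarithm gap between $H(L)$ and $H(1/8)$. The threshold in Corollary 2 is unaffected by this gap.

## Appendix (Proofs)

### A.1 Proof of Proposition 1

**Concentration.** Let $T_b\ge0$ be independent, with $\sum_b\mathbb ET_b^q\le\frac{q!}2s\,c^{q-2}$ for all integers $q\ge2$. Each of the inequalities
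$$-\sqrt{2sL}\le\sum_b(T_b-\mathbb ET_b)\le\sqrt{2sL}+cL\tag{A.1}$$
fails with probability at most $e^{-L}$. The upper one is Bernstein's inequality (Boucheron, Lugosi and Massart, 2013, Theorem 2.10). The lower one follows from Chernoff's bound and $e^{-x}\le1-x+x^2/2$ for $x\ge0$. If $T_b\le M$, we may take $s=\sum_b\mathbb ET_b^2$ and $c=M/3$.

We apply (A.1) to the odd and the even blocks separately, as in Yu (1994). By induction, the joint law of $\ell$ blocks of equal parity is within $(\ell-1)\beta(m)$ of the product law in total variation. Adjoining the $W_i$ does not increase this distance. Treating blocks of equal parity as independent thus costs at most $n\beta(m)/m$, once for all the events below.

For $0\le T_b\le M$ and $s=\sum_b\mathbb ET_b^2$, adding the two parities gives
$$-2\sqrt{sL}\le\sum_b(T_b-\mathbb ET_b)\le2\sqrt{sL}+\tfrac23ML.\tag{A.2}$$

**The event $\mathcal E_m$.** Fix $k\in\mathcal K_m$ and write
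$$\kappa=\kappa_m(6k/n),\quad v=v(3k/n),\quad w=v(6k/n),\quad d=2\sqrt{vL}+mL,\quad N=\sum_bN_b.$$
Since $v\le3mk$ and $k\ge200mL$, we have $d\le k/4$.

Apply one side of (A.2) to the counts at each of six levels. The function $v(\cdot)$ is non-decreasing and $v(5k/n)\le5mk$, so we obtain
$$N\Big(\frac{a-d}n\Big)<a<N\Big(\frac{a+d}n\Big)\quad(a=k,2k),\qquad N\Big(\frac{3k}n\Big)<4k<N\Big(\frac{5k}n\Big).\tag{A.3}$$
Applying (A.2) to the squared counts, with $N_b^4\le m^2N_b^2$, gives
$$\sum_bN_b(3k/n)^2\ge v-2m\sqrt{vL},\qquad\sum_bN_b(6k/n)^2\le\big(\sqrt w+m\sqrt L\big)^2.\tag{A.4}$$

Next, let
$$S_b(p)=\sum_{i\in\text{block }b}\log_+(p/U_i)=\int_0^\infty N_b(pe^{-t})\,dt,\qquad S=\sum_bS_b,$$
so that $\mathbb ES(p)=np$. For $np\le5k/4$, Minkowski's integral inequality and $N_b^q\le m^{q-2}N_b^2$ yield
$$\sum_b\mathbb ES_b(p)^q\le\Big(\int_0^\infty(m^{q-2}\kappa npe^{-t})^{1/q}dt\Big)^q=q^qm^{q-2}\kappa np\le\frac{q!}2\,5\kappa k\,(em)^{q-2}.$$
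The last step uses $q^q\le2\,q!\,e^{q-2}$. Applying (A.1) to each parity gives, with $d'=2\sqrt{10\kappa kL}+2emL$,
$$S\Big(\frac{k-d}n\Big)\ge k-d-d',\qquad S\Big(\frac{k+d}n\Big)\le k+d+d'.\tag{A.5}$$

Let $\mathcal E_m$ be the event that (A.3)–(A.5) hold for all $k\in\mathcal K_m$. There are ten one-sided inequalities, two parities and at most $\log_2n$ values of $k$. Hence
$$\mathbb P(\mathcal E_m^c)\le20e^{-L}\log_2n+n\beta(m)/m=\delta/\log_2n+n\beta(m)/m.$$

**Part (a).** Order the $U_i$ increasingly, so that $X_{(i)}=Q(1/U_{(i)})$. By (A.3),
$$a-d<nU_{(a)}\le nU_{(a+1)}\le a+d\quad(a=k,2k),\qquad3k<nU_{(4k)}\le5k.\tag{A.6}$$
Put $\Delta=\log_2(U_{(2k)}/U_{(k)})$ and $x=d/k\le1/4$. Then
$$\log_2\frac{1-x/2}{1+x}\le\Delta-1\le\log_2\frac{1+x/2}{1-x}.$$
Since $-\log(1-y)\le1.16y$ on $[0,1/4]$, we get $|\Delta-1|\le2.4x\le0.6$. The definition of $\omega$ gives
$$|g(k)/\gamma-\Delta|\le\omega\Big(\frac n{6k}\Big)\max\Big\{\frac1{\log2},\Delta\Big\}\le1.6\,\omega\Big(\frac n{6k}\Big).$$

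By (A.6), $U_i\le3k/n$ implies $X_i\ge X_{(4k)}$. So (A.4) gives $\Pi_k\ge v-2m\sqrt{vL}$, whence $\sqrt v\le\sqrt{\Pi_k}+2m\sqrt L$. Therefore $d\le2\sqrt{\Pi_kL}+5mL$ and $2.4x\le\hat V_m(k)$. This proves (a).

**Part (b).** Since $\omega(n/(6k))\le1/6<\log(6/5)$, we have $Q(n/(5k))>Q(n/(6k))$. By (A.6), $X_i\ge X_{(4k)}$ then implies $U_i<6k/n$. Now (A.4) and $w\le6\kappa k$ give $\sqrt{\Pi_k}\le\sqrt{6\kappa k}+m\sqrt L$, and so $\hat V_m(k)\le V_m(k)$.

Let $Z=k^{-1}\sum_{i\le k}\log(U_{(k+1)}/U_{(i)})=S(U_{(k+1)})/k$. As $S$ is non-decreasing, (A.5), (A.6) and $v\le3\kappa k$ give
$$|Z-1|\le(d+d')/k\le V_m(k)\le1/6.$$
Applying the definition of $\omega$ to each term of the Hill estimator, we obtain
$$|\hat\gamma(k)/\gamma-Z|\le(1+Z)\,\omega(n/(6k))\le3\,\omega(n/(6k)).\qquad∎$$

### A.2 Least favourable sequences

The marginals in part (i) are change-point alternatives of the kind used by Carpentier and Kim (2015).

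**Lemma 2.** Let $1\le m\le n$.

(i) There is a law $P_*\in\bigcap_r\mathcal P(r,m)$ of index 1 with the following property. For every $x\in(0,1)$ and $r>0$, some $P\in\mathcal P(r,m)$ has index $1+\frac14x^{r/(1+2r)}$ and $\mathrm{KL}(P,P_*)\le3nx/(32m)$.

(ii) Let $\lambda=m/(8n)$ and $\nu\in[\lambda,1]$. There are an i.i.d. law $P_0$ of index $1/(1+\nu)$, with $\omega(t)\le\nu\mathbf 1\{t<\nu/\lambda\}$, and a stationary law $P_1$, with standard Pareto marginal and $\beta(m)=0$, such that $\mathrm{TV}(P_0,P_1)\le1/4$. If $\nu=\lambda^{r/(1+r)}$, then $P_0\in\mathcal P(r,1)$.

*Proof of (i).* Put $p=x^{1/(1+2r)}$, $\nu=p^r$ and $\gamma=1+\nu/4$. Let $Q(t)=t$ for $t\le1/p$ and $Q(t)=p^{-1}(pt)^\gamma$ beyond. Then $\omega(t)\le\nu\mathbf 1\{t<1/p\}\le t^{-r}$. The divergence of this marginal from the standard Pareto law is $p(\gamma-1-\log\gamma)\le x/32$.

Let $(\xi_j)$ be i.i.d. with this marginal, and let $(Y_j)$ be an independent sequence of i.i.d. uniform variables. Set $X_i=\xi_{\tau(i)}$, where $\tau(i)$ maximizes $Y_j$ over $i\le j<i+m$. This sequence is stationary, has the same marginal, and satisfies $\beta(m)=0$. Call its law $P$, and define $P_*$ likewise from standard Pareto variables.

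We have $\tau(i+1)\ne\tau(i)$ only if the largest of $Y_i,\dots,Y_{i+m}$ is at an endpoint. The expected number of distinct $\xi_j$ used is thus at most $1+2(n-1)/(m+1)\le3n/m$. Conditioning on $(Y_j)$ gives the divergence bound.

*Proof of (ii).* Put $p=\lambda/\nu$ and $x_0=(1+\lambda)/(p+\lambda)$, and define
$$f_0(x)=(1+\lambda)x^{-2}\min\{1,(x_0/x)^\nu\},\qquad x\ge1.$$
This function has mass $1-p$ below $x_0$ and mass $p$ above, so it is a density. Its quantile function satisfies
$$\frac{d\log Q(t)}{d\log t}=\frac1{1+\min(\lambda t,\nu)}.$$
This gives the index and the bound on $\omega$. If $\nu=\lambda^{r/(1+r)}$, then $\nu=p^r$, so $\omega(t)\le t^{-r}$. Let $P_0$ be the law of an i.i.d. sample $(\xi_i)$ from $f_0$.

Since $f_0(x)\le(1+\lambda)x^{-2}$, there is a density $f_1$ with $x^{-2}=(f_0(x)+\lambda f_1(x))/(1+\lambda)$ on $[1,\infty)$. Mark each integer independently with probability $q$, where $(1-q)^m=1/(1+\lambda)$. Set $X_i=\xi_i$ if none of $i,\dots,i+m-1$ is marked. Otherwise draw $X_i$ independently from $f_1$.

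The resulting law $P_1$ is stationary, has standard Pareto marginal, and satisfies $\beta(m)=0$. The two samples coincide with probability at least
$$(1+\lambda)^{-(n+m-1)/m}\ge e^{-2n\lambda/m}=e^{-1/4}>3/4.\qquad∎$$

### A.3 Proof of Theorem 4

**Part (a).** For $\theta=(r,m)\in\Theta$, let $D(\theta,h)=A\{2\varphi(\theta)+\eta_h(r)\}$. Call $(y,\theta)\in(0,\infty)\times\Theta$ *compatible* if
$$|\tilde\gamma_h/y-1|<4D(\theta,h)\quad\text{for every }h\in\mathcal K\text{ with }h\ge m\text{ and }D(\theta,h)\le1/12.$$

Under $P\in\mathcal P(\theta)$, Condition 2 holds with $\sigma^2=2m$, so $\varepsilon<2\varphi(\theta)$. The events $\mathcal E_h$, for $h\in\mathcal K$ with $m\le h\le n/2$, hold together with probability at least $1-\delta$. They cover every $h$ in the definition above. By Theorem 2 and Corollary 1, the true pair $(\gamma,\theta)$ is then compatible.

Take any two compatible pairs $(y,\theta)$ and $(y',\theta')$, labelled so that $m\le m'$. Put $\Phi=\max\{\varphi(\theta),\varphi(\theta')\}$, and let $h$ be the power of two in $[m',2m')$. By $H(L)$, each of
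$$(m'L/n)^{r/(1+r)},\qquad(m'L/n)^{r'/(1+r')},\qquad(m'L/n)^{1/2}$$
is at most $\Phi$. Hence $h\in\mathcal K$, and $D(\theta,h),D(\theta',h)\le4A\Phi\le1/12$. Both pairs are therefore constrained at $h$, and
$$\Big|\log\frac y{y'}\Big|\le\log\frac{1+16A\Phi}{1-16A\Phi}\le34A\Phi.\tag{A.7}$$

Let $T$ be the supremum of $ye^{-34A\varphi(\theta)}$ over compatible pairs, or $0$ if there are none. It is a lower semicontinuous function of $(\tilde\gamma_h)_{h\in\mathcal K}$, hence measurable.

When the true pair is compatible, (A.7) gives $|\log(T/\gamma)|\le34A\varphi(\theta)\le17/24$. Thus $|T/\gamma-1|\le50A\varphi(\theta)$. Let $\hat k$ minimize $|\hat\gamma(k)-T|$ over $\mathcal K$. Proposition 1(b) and Corollary 1, at the power of two in $[m,2m)$, bound the last term of (3.1) by $12A\gamma\varphi(\theta)$. This proves (a).

**Part (b).** Suppose that $0<\nu\le1$ and $\gamma'/\gamma\ge1+\nu/4$. No number is within relative error $\nu/16$ of both $\gamma$ and $\gamma'$, because $1+\nu/16<(1+\nu/4)(1-\nu/16)$. If $T$ has this accuracy with probability at least $2/3$ under two laws with these indices, their total variation distance is at least $1/3$.

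If the first inequality of $H(1/8)$ fails, use Lemma 2(i) with $x=m/(8n)$ and $\nu=x^{r/(1+2r)}$. Pinsker's inequality bounds the distance by $\sqrt{3/512}<1/3$, a contradiction.

If the second inequality fails, use Lemma 2(ii) with range $m'$ and $\nu=(m'/(8n))^{r/(1+r)}$. Then $P_0\in\mathcal P(r,m)$ and $P_1\in\mathcal P(r',m')$ are at distance at most $1/4$, again a contradiction. ∎

### A.4 Proof of Corollary 2

**Part (a).** Put $x=m\log\log n/n$. Let $\nu_1,\dots,\nu_M$ be the powers of $1/2$ strictly between $x^{r_2/(1+2r_2)}$ and $x^{r_1/(1+2r_1)}$, where the first exponent is $1/2$ if $r_2=\infty$. Since $m\le n^\mu$, we have $M\ge c_0\log n$ for some $c_0>0$ and all large $n$.

Each $\nu_j$ equals $\psi(s_j,m)$ for some $s_j\in(r_1,r_2)$. Lemma 2(i) gives $P_j\in\mathcal P(s_j,m)$ with index $\gamma_j=1+\nu_j/4$ and $\mathrm{KL}(P_j,P_*)\le\frac3{32}\log\log n$.

The intervals $\{t:|t/\gamma_j-1|\le\nu_j/16\}$ are disjoint. Indeed, their radii are less than $\nu_j/12$, while $|\gamma_i-\gamma_j|\ge(\nu_i+\nu_j)/12$ for $i\ne j$. By Fano's inequality, any estimator misses the correct interval, for some $j$, with probability at least
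$$1-\frac{\frac3{32}\log\log n+\log2}{\log M}.$$
This exceeds $1/2$ for large $n$.

**Part (b).** With $\sigma^2=2m$, both $\varepsilon$ and $\eta_m(r)$ are $O(\psi(r,m))$, and $\psi\to0$ uniformly. Corollary 1 gives the first claim. If $1/r_1-1/r_2\le1$, then $r_1/(1+r_1)\ge r/(1+2r)$ for all $r\le r_2$. So $\eta_m(r_1)=O(\psi(r,m))$, and Theorem 3 gives the second claim.

**Part (c).** Reducing $r_2$ if necessary, we may assume that it is finite. Take $\varphi=16n^c\psi$, and test the second inequality of $H(1/8)$ at $(r_1,1)$ and $(r_2,\lfloor\sqrt n\rfloor)$. Its right-hand side has order $n^{-r_1/(2+2r_1)}$. Its left-hand side is
$$n^{c+o(1)}\max\big\{n^{-r_1/(1+2r_1)},\ n^{-r_2/(2+4r_2)}\big\}.$$
When $1/r_1-1/r_2>1$, both $r_1/(1+2r_1)$ and $r_2/(2+4r_2)$ exceed $r_1/(2+2r_1)$. The inequality therefore fails for small $c$ and large $n$, and Theorem 4(b) concludes the proof. ∎
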